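\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[boxed]{algorithm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\Pool}{Pool}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}

\begin{document}
\title{Proper Equivalence Query Learning of DNF in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a structural lemma about sequences of Boolean assignments, the
{\em hull lemma}. It yields a deterministic algorithm that properly learns
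$s$-term DNF formulas on $n$ variables from equivalence queries in time
$2^{O(\sqrt{n\log s})}$. The previous bound, due to Hellerstein, Kletenik,
Sellie and Servedio, was $2^{O(\sqrt{n\log s}\log n)}$. For any fixed
$\alpha>0$, the new exponent is optimal up to a constant factor whenever
$n^{1/2+\alpha}\le s\le 2^n$. For $s\ge n^{1+\alpha}$ we also determine the
optimal expected time of a randomized learner whose hypotheses are limited to
$H\ge ns$ terms: it is $2^{\Theta(\sqrt{n\log s}\,+\,n\log s/\log H)}$.
Hulls also give a faster algorithm for properly PAC-learning DNF.
\end{abstract}

\section{Introduction}

In Angluin's equivalence query (EQ) model~\cite{Ang88}, a learner proposes
hypotheses and receives counterexamples until it has identified the target.
An algorithm for learning DNF is called {\em proper} if every hypothesis it
proposes is a DNF formula, of any size. Angluin~\cite{Ang90} showed that no
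proper algorithm runs in polynomial time. Tarui and Tsukiji~\cite{TT99}
observed that her argument gives a much stronger bound, and Hellerstein,
Kletenik, Sellie and Servedio~\cite{HKSS} proved an explicit lower bound of
$2^{\Omega(\sqrt{n\log n})}$ for targets of polynomial size. Improper
algorithms can do better. For example, that of Klivans and
Servedio~\cite{KS04} learns such targets in time $2^{\tilde O(n^{1/3})}$.

The main theorem of Hellerstein et al.\ is a proper EQ algorithm for $s$-term
DNF with running time $2^{O(\sqrt{n\log s}\log n)}$. The algorithm enumerates
all terms with $O(\sqrt{n\log s})$ literals in search of {\em seeds}, and this
enumeration leaves a factor of $\log n$ between the exponents of their upper
and lower bounds. The proper PAC algorithm of Alekhnovich et
al.~\cite{ABFKP} has the same running time. To our knowledge neither bound has
been improved since. Recent progress on exact learning of DNF, such as that
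of Alman et al.~\cite{ANPS}, uses membership queries.

In this paper we close the gap. We give a deterministic proper EQ algorithm
with running time
\[
2^{O(\sqrt{n\log s})}
\]
(Theorem~\ref{thm:eq}). The time needed to EQ-learn polynomial-size DNF
properly is therefore $2^{\Theta(\sqrt{n\log n})}$. We also extend the lower
bound to $2^{\Omega(\sqrt{n\log s})}$ for all $s\ge n^{1/2+\alpha}$, and to
randomized algorithms (Theorem~\ref{thm:lower}).

We then determine what it costs to keep the hypotheses small. Hellerstein et
al.\ showed that polynomial-size DNF can be learned with $n^{O(k)}$ queries of
$2^{O(n/k)}$ terms each. This settles the query complexity, but their learner
works with the set of all consistent formulas and is not computationally
efficient. For $s\ge n$ and every $H\ge ns$, we give a randomized algorithm
whose hypotheses have at most $H$ terms and whose expected running time is
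\[
2^{O(\sqrt{n\log s}\,+\,n\log s/\log H)}
\]
(Theorem~\ref{thm:small}). When $s\ge n^{1+\alpha}$ this is optimal for every
such $H$. For instance, learning $n^2$-term DNF with $n^t$-term hypotheses
takes time $2^{\Theta(n/t)}$ for all $3\le t\le\sqrt{n/\log n}$.

Our algorithms do not use seeds. Their terms are {\em hulls}, that is,
smallest subcubes containing a few positive examples. If we guess $k$
examples that satisfy a common term of the target, at a cost of about $s^k$,
then their hull is an implicant. We show that it covers a typical later
example of that term with probability $2^{-O(n/k)}$. The two costs balance at
$k=\sqrt{n/\log s}$.

For independent random examples this plan is easy to carry out, and its
ingredients are known. Hulls go back to Valiant's algorithm for
monomials~\cite{Val84}. De, Diakonikolas and Servedio~\cite{DDS} formed
candidate terms from tuples of uniformly random satisfying assignments. The
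closest algorithmic work is that of Patel and Vempala~\cite{PV}, who PAC-learn
intersections of halfspaces by guessing examples that violate a common
halfspace. For DNF their result gives time $2^{O(\sqrt{n\log n\log s})}$, with
hypotheses that are not DNF formulas. Hunter, Milojevi\'c, Sudakov and
Tomon~\cite{HMST}, answering a question studied by Alon, Gilboa and
Gueron~\cite{AGG}, proved that a random subset of an $n$-element set lies in
the union of $k$ independent copies of itself with probability
$2^{-O(n/k)}$. We combine these ideas into a short proper PAC algorithm with
running time $2^{O(\sqrt{n\log s})}$ (Theorem~\ref{thm:pac}).

In the EQ model there is no distribution. An adversary chooses each example
after seeing the hypothesis, and the example must be covered by a hull of
{\em earlier} ones. Our main technical contribution, the hull lemma, shows that
the bound $2^{-O(n/k)}$ survives in this setting: it holds for most entries of
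{\em every} sufficiently long sequence. The lemma also shows that coverage can
be tested with little memory. This lets us remove the randomness using the
hitting sets of Hoza and Zuckerman~\cite{HZ}.

\section{Preliminaries}

A {\em term} is a conjunction of literals over $n$ Boolean variables, and an
{\em $s$-term DNF} is a disjunction of at most $s$ terms. The empty conjunction
is 1 and the empty disjunction is 0. A term {\em covers} the assignments that
satisfy it. It is an {\em implicant} of $f$ if it covers only positive
examples of $f$. We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2. Lists may
contain repeated entries, and a random entry of a list is the entry at a
uniformly random position.

We assume throughout that $n\ge16$ and $2\le s\le2^n$. Algorithms are given
$s$ unless we say otherwise. The learning models are recalled in
Appendix~\ref{app:models}.

A {\em read-once branching program} of length $\lambda$ and width $w$ reads
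$\lambda$ bits from left to right and then accepts or rejects. It has at most
$w$ states at each step, and its transitions are arbitrary and may depend on
the step. We use the following case of a theorem of Hoza and Zuckerman.

\begin{fact}[\cite{HZ}]\label{fact:hz}
Given $w$, $\lambda\le(\log w)^2$ and $0<\gamma<1$, one can construct
deterministically, in time $(w/\gamma)^{O(1)}$, a set
$\mathcal I\subseteq\{0,1\}^\lambda$ with the following property. Every
read-once branching program of length $\lambda$ and width $w$ that accepts at
least a $\gamma$ fraction of all strings accepts some string in $\mathcal I$.
\end{fact}

Here $\mathcal I$ is the set of outputs of their explicit generator, whose seed
length in this range is $O(\log w+\log(1/\gamma))$.

\section{Hulls}\label{sec:hulls}

\begin{definition}
The {\em hull} of a nonempty collection $Y$ of assignments, written
$\hull(Y)$, is the conjunction of all literals that every member of $Y$
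satisfies. We say that $Y$ {\em matches} an assignment $x$ at coordinate $i$
if $y_i=x_i$ for some $y\in Y$.
\end{definition}

Two properties are immediate. First, $\hull(Y)$ covers $x$ if and only if $Y$
matches $x$ at every coordinate. Second, if a term $P$ covers every member of
$Y$, then $\hull(Y)$ implies $P$.

Let $d$ be an integer with $\log n\le d\le n$, and put
\[
k=\lceil 8n/d\rceil .
\]
Note that $d\ge4$ and $k\le9n/d$.

\begin{definition}\label{def:spanned}
An assignment $x$ is {\em spanned} by a list $Y$ if the following hold.
\begin{enumerate}
\item[(a)] $Y$ has at least $k$ entries, and its last $k$ entries match $x$ at
all but at most $d$ coordinates.
\item[(b)] For every $U\subseteq[n]$ with $|U|\le d$, the probability that $3k$
independent random entries of $Y$ match $x$ at every coordinate of $U$ is at
least $2^{-35d}$.
\end{enumerate}
\end{definition}

So if $x$ is spanned by $Y$, the hull of the last $k$ entries together with
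$3k$ random entries covers $x$ with probability at least $2^{-35d}$.

\begin{lemma}[Hull lemma]\label{lem:hull}
Let $y^1,\dots,y^m$ be any sequence in $\{0,1\}^n$ with $m\ge2^{13d}$. Then
$y^t$ is spanned by $(y^1,\dots,y^{t-1})$ for all but at most $3m/8$ indices
$t$.
\end{lemma}

\begin{proof}
In Steps 1 and 2 we discard at most $3m/8$ indices, including all those for
which (a) fails. In Steps 3 and 4 we prove (b) for the remaining indices.

\medskip\noindent{\bf Step 1: recent entries.}
Discard the first $k$ indices. There are $k\le9\cdot2^d\le m/8$ of them. For
$t>k$, call coordinate $i$ {\em new at $t$} if $y^t_i$ differs from each of
$y^{t-k}_i,\dots,y^{t-1}_i$. If $i$ is new at $t$ then $y^{t-1}_i\ne y^t_i$, so
$i$ is not new at any of $t+1,\dots,t+k-1$. Hence each coordinate is new at
most $m/k$ times, and there are at most $nm/k\le dm/8$ pairs $(t,i)$ with $i$
new at $t$. Discard the indices at which more than $d$ coordinates are new.
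There are at most $m/8$ of these, and (a) holds for every remaining index.

\medskip\noindent{\bf Step 2: rare patterns.}
Let $\beta=d^2/n$ and $b=\lceil\beta\rceil$, so that $1\le b\le d$. Let
$V=\{b,2b,4b,\dots\}\cap[d]$, and for $v\in V$ put
\[
\tau_v=\frac{v}{64d}\cdot\frac{\binom vb}{2^b\binom nb}.
\]
We first check that $\binom nb\le2^{6d}$. If $b=1$ this follows from
$n\le2^d$. Otherwise $\beta\le b\le2\beta$, and with $\rho=n/d\ge1$ we have
\[
\ln\binom nb\le b\ln\frac{en}{b}\le2\beta\ln(e\rho^2)\le4\beta\rho=4d.
\]
Since also $2^b\le2^d$ and $64d\le2^{6d}$, we obtain
\begin{equation}\label{eq:tau}
\tau_v\ge2^{-13d}\ge1/m\qquad\text{for all }v\in V.
\end{equation}

For a set $B$ of $b$ coordinates, let $c_t(B)$ be the number of $t'<t$ such
that $y^{t'}$ and $y^t$ agree on all of $B$. Call $B$ {\em $v$-rare at $t$} if
$c_t(B)<\tau_vm$.\footnote{Counting rare patterns is an ordered, quantitative
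version of counting ``own subsets'' in a cover-free family~\cite{EFF}.}
For each of the $2^b$ patterns on $B$, this happens only at the first
$\lceil\tau_vm\rceil\le2\tau_vm$ occurrences of the pattern. The number of
pairs $(t,B)$ with $B$ $v$-rare at $t$ is therefore at most
\[
\binom nb2^b\cdot2\tau_vm=\frac{v}{32d}\binom vb m.
\]
Thus at most $vm/(16d)$ indices have more than $\frac12\binom vb$ sets that
are $v$-rare. Discard these indices, for every $v\in V$. As
$\sum_{v\in V}v\le2d$, this removes at most $m/8$ further indices.

From now on $t$ is a fixed remaining index and $x=y^t$. A {\em draw} is a
random entry of $(y^1,\dots,y^{t-1})$.

\medskip\noindent{\bf Step 3: one draw.}
For $u\ge1$ let $\theta_u=(32d/u)^3$. Let $U$ be any set of $u$ coordinates
with $b\le u\le d$, and let $a$ be the number of coordinates of $U$ at which a
draw agrees with $x$. We claim that
\begin{equation}\label{eq:moment}
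\E\big[(1+\theta_u)^a\big]\ge2^\beta .
\end{equation}
Let $v$ be the largest element of $V$ with $v\le u$, so that $v>u/2$. At least
$\binom ub-\frac12\binom vb\ge\frac12\binom vb$ of the $b$-element subsets of
$U$ are not $v$-rare at $t$. Using $\binom vb\ge(v/b)^b$ and
$\binom nb\le(en/b)^b$, we get
\[
\E\binom ab=\sum_{\substack{B\subseteq U\\|B|=b}}\frac{c_t(B)}{t-1}
\ge\frac12\binom vb\tau_v
\ge\frac{v}{128d}\left(\frac{v^2}{2enb}\right)^b
\ge\left(\frac{v^3}{256e\,dnb}\right)^b .
\]
Now $(1+\theta_u)^a\ge1+\theta_u^b\binom ab$ and $\theta_u\ge(16d/v)^3$. Hence
\[
\E\big[(1+\theta_u)^a\big]\ge1+\left(\frac{16d^2}{enb}\right)^b
\ge1+\left(\frac{4\beta}{b}\right)^b .
\]
If $\beta\le1$, the right side is $1+4\beta\ge2^\beta$. If $\beta>1$, then
$b\le2\beta$ and the right side exceeds $2^b\ge2^\beta$. This
proves~\eqref{eq:moment}.

\medskip\noindent{\bf Step 4: many draws.}
Define the potential $g(u)=\prod_{j=1}^u(1+\theta_j)^{-1}$ for $0\le u\le d$.
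Since $1+\theta_j\le2^{16}(d/j)^3$ and $d!\ge(d/e)^d$,
\begin{equation}\label{eq:g}
1\ge g(u)\ge g(d)\ge2^{-16d}e^{-3d}\ge2^{-21d}.
\end{equation}
Since $\theta_j$ decreases with $j$, we also have
$g(u-a)\ge g(u)(1+\theta_u)^a$ for $u\ge1$ and $0\le a\le u$.

For $|U|\le d$, let $F_r(U)$ be the probability that $r$ independent draws
match $x$ at all but at most $b$ coordinates of $U$. We show by induction on
$r$ that
\begin{equation}\label{eq:F}
F_r(U)\ge g(|U|)-2^{-\beta r}.
\end{equation}
If $r=0$ the right side is at most 0, and if $|U|\le b$ the left side is 1.
Otherwise let $u=|U|$, and let $U'$ be the part of $U$ left unmatched by the
first draw, so that $|U'|=u-a$. By~\eqref{eq:moment},
$\E[g(|U'|)]\ge2^\beta g(u)$. Because $F_{r-1}$ is nonnegative,
\[
F_r(U)=\E[F_{r-1}(U')]\ge2^{-\beta}\,\E[F_{r-1}(U')]
\ge2^{-\beta}\left(\E[g(|U'|)]-2^{-\beta(r-1)}\right)
\ge g(u)-2^{-\beta r},
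\]
which completes the induction.

Take $r=3k-1$. Then $\beta r\ge24d-\beta\ge23d$, so \eqref{eq:g} and
\eqref{eq:F} give $F_r(U)\ge2^{-21d}-2^{-23d}\ge2^{-22d}$. Suppose the first
$3k-1$ draws leave at most $b$ coordinates of $U$ unmatched, and extend these
coordinates to a set $B$ of size exactly $b$. The number of sets that are
$b$-rare at $t$ is at most $\frac12\binom bb$, so there are none.
By~\eqref{eq:tau}, the last draw agrees with $x$ on all of $B$ with probability
at least $\tau_b\ge2^{-13d}$. Multiplying the two probabilities gives (b).
\end{proof}

The covering probability $2^{-O(d)}$ cannot be improved. Suppose that all bits
of all entries are independent, each equal to 1 with probability $1/k$. Then
$4k$ entries fail to match a later entry at a given coordinate with probability
$\Omega(1/k)$, so their hull covers it with probability $2^{-\Omega(d)}$.

We now pass to DNF formulas. Fix an $s$-term DNF
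$\phi=P_1\vee P_2\vee\cdots$. The {\em color} of a positive example is the
least $j$ such that $P_j$ covers it. Colors are used only in the analysis. For
a list $L$ of positive examples, let $L_j$ be the sublist of entries of color
$j$. Put
\[
M=16s\cdot2^{13d}.
\]

\begin{definition}\label{def:familiar}
A positive example $x$ of color $j$ is {\em familiar} to $L$ if
\begin{enumerate}
\item[(i)] $|L_j|\ge M/(16s)$,
\item[(ii)] $x$ is spanned by $L_j$, and
\item[(iii)] the last $k$ entries of $L_j$ lie in the last $16sk$ positions of
$L$.
\end{enumerate}
\end{definition}

\begin{lemma}[Hull lemma for DNF]\label{lem:dnf}
In any list of $M$ positive examples of an $s$-term DNF, at least $M/2$ entries
are familiar to the list of entries that precede them.
\end{lemma}

\begin{proof}
Condition (i) fails exactly for the first $2^{13d}$ entries of each color.
These number at most $M/16$, and they include all entries of any color that
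occurs fewer than $2^{13d}$ times. Applying Lemma~\ref{lem:hull} to each of the
other colors shows that (ii) fails for at most $3M/8$ further entries.

Let $p_1<p_2<\cdots$ be the positions of one color. If the entry at $p_l$
satisfies (ii), then $l>k$, and it violates (iii) only if
$p_l-p_{l-k}>16sk$. The sum $\sum_{l>k}(p_l-p_{l-k})$ telescopes to at most
$kM$. Summing over the colors, at most $skM/(16sk)=M/16$ entries are lost in
this way. The total loss is at most $M/16+3M/8+M/16=M/2$.
\end{proof}

\section{PAC-learning DNF using hulls}\label{sec:pac}

We treat the PAC model first, because it shows where the running time comes
from. Here the whole sample is available in advance, and the following
counting argument can replace the hull lemma. It is a variant of the bound of
Hunter et al.~\cite[Lemma~1.11]{HMST}, and it plays the role of the volume
argument in~\cite{PV}.

\begin{lemma}\label{lem:iid}
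Let $\mu$ be a distribution on $\{0,1\}^n$. With probability at least $1/2$,
the hull of $\ell$ independent draws from $\mu$ covers a set of $\mu$-measure
at least $4^{-n/\ell}$.
\end{lemma}

\begin{proof}
A fixed term of smaller measure covers all $\ell$ draws with probability at
most $4^{-n}$. There are $3^n$ satisfiable terms, and $(3/4)^n\le1/2$.
\end{proof}

Fix an integer $\ell\in[n]$ and let $K=\lceil sn4^{n/\ell}\rceil$. Given a
sample, the algorithm builds a DNF in at most $K$ rounds. In each round, let
$A$ be the set of positive examples in the sample that are not yet covered. If
$A$ is empty, the algorithm stops. Otherwise it performs
$\lceil2s^\ell\ln(2K/\delta)\rceil$ trials, each of which forms the hull of
$\ell$ independent uniform elements of $A$. Among the hulls that cover no
negative example in the sample, if there are any, it adds to the DNF one that
covers the most elements of $A$.

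Some term $P$ of the target covers at least a $1/s$ fraction of $A$. With
probability at least $s^{-\ell}$, all elements chosen in a trial satisfy $P$.
Conditioned on this, they are independent and uniform among the elements of $A$
that satisfy $P$. By Lemma~\ref{lem:iid}, a trial therefore has probability at
least $s^{-\ell}/2$ of producing an implicant that covers a $4^{-n/\ell}/s$
fraction of $A$. With probability at least $1-\delta/2$, every round contains
such a trial. In that case at most $2^ne^{-n}<1$ examples are uncovered after
$K$ rounds, so the DNF is consistent with the sample.

There are at most $4^{nK}$ functions with a $K$-term DNF. By the usual Occam
bound~\cite{BEHW}, a sample of size
$\lceil(nK\ln4+\ln(2/\delta))/\epsilon\rceil$ ensures, with probability at
least $1-\delta/2$, that every consistent one has error at most $\epsilon$.
This gives the following result.

\begin{theorem}\label{thm:pac}
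For each $\ell\in[n]$, $s$-term DNF can be PAC-learned using DNF hypotheses of
at most $K=\lceil sn4^{n/\ell}\rceil$ terms, in time
$s^\ell\cdot\poly(K,1/\epsilon,\log(1/\delta))$. For
$\ell=\lceil\sqrt{n/\log s}\,\rceil$ the time is
$2^{O(\sqrt{n\log s})}\cdot\poly(1/\epsilon,\log(1/\delta))$.
\end{theorem}

\section{EQ-learning DNF using hulls}\label{sec:eq}

The EQ algorithm keeps the list $L$ of positive counterexamples in order of
arrival. Its hypothesis is designed to cover every example familiar to $L$. The
oracle can then supply only unfamiliar positive counterexamples, and by
Lemma~\ref{lem:dnf} it cannot do so $M$ times.

Let $|L|\le M$, and let $\mathcal I$ be a collection of tuples from $[M]^{3k}$.
Choose a set $W$ of $k$ positions among the last $16sk$ positions of $L$ (among
all positions, if $L$ is shorter). Choose also a tuple $I\in\mathcal I$ whose
components are all at most $|L|$. Take the hull of the entries of $L$ at the
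positions in $W$ and $I$. We define $\Pool(L,\mathcal I)$ to be the set of all
terms obtained in this way. Then
\begin{equation}\label{eq:pool}
|\Pool(L,\mathcal I)|\le\binom{16sk}{k}|\mathcal I|\le(48s)^k|\mathcal I|.
\end{equation}

Say that a tuple {\em has color $j$} if each of its components is a position of
$L$ that holds an example of color $j$. For such a tuple $I$, let $T_{j,I}$ be
the hull of the entries at $I$ together with the last $k$ entries of $L_j$.
Definitions~\ref{def:spanned} and~\ref{def:familiar} give the following.

\begin{observation}\label{obs}
Suppose $x$ has color $j$ and is familiar to $L$.
\begin{enumerate}
\item A uniform tuple from $[M]^{3k}$ has color $j$ with probability at least
$(16s)^{-3k}$.
\item If $I$ is uniform among the tuples of color $j$, then $T_{j,I}$ covers
$x$ with probability at least $2^{-35d}$.
\item If $I\in\mathcal I$ has color $j$, then $T_{j,I}$ belongs to
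$\Pool(L,\mathcal I)$ and implies $P_j$.
\end{enumerate}
\end{observation}

It remains to choose $\mathcal I$. Round $s$ up to a power of 2 and set
$d=\lceil\sqrt{n\log s}\,\rceil$. Then $\max\{\log n,\log s\}\le d\le n$ and
$n\le d^2$. Also $M$ is a power of 2 with $\log M=4+\log s+13d\le15d$. We
identify tuples in $[M]^{3k}$ with bit strings of length
\[
\lambda=3k\log M\le405n\le(21d)^2 .
\]
Let $\mathcal I$ be the set given by Fact~\ref{fact:hz} for this length, with
\[
w=2^{21d}\qquad\text{and}\qquad\gamma=(16s)^{-3k}\,2^{-35d}.
\]
The resulting procedure is Algorithm~\ref{alg:eq}.

\begin{algorithm}[ht]
\caption{Deterministic EQ algorithm}\label{alg:eq}
\begin{algorithmic}
\STATE Construct $\mathcal I$. Let $L$ be the empty list and let
$S^-=\emptyset$.
\WHILE{$|L|<M$}
\STATE Let $h$ be the disjunction of the terms of $\Pool(L,\mathcal I)$ that
cover no element of $S^-$.
\STATE Query $h$. If it is correct, \textbf{return} $h$. Otherwise let $x$ be
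the counterexample.
\IF{$h(x)=0$}
\STATE Append $x$ to $L$.
\ELSE
\STATE Add $x$ to $S^-$.
\ENDIF
\ENDWHILE
\STATE \textbf{return} fail
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{claim:cover}
Each hypothesis $h$ is satisfied by every example familiar to the current list
$L$.
\end{claim}

\begin{proof}
Let $x$ be familiar to $L$, with color $j$. Let $U$ be the set of coordinates
at which the last $k$ entries of $L_j$ do not match $x$, so that $|U|\le d$.
Consider the following branching program. It maintains a subset of $U$,
initially all of $U$, and reads a tuple $I$ one component at a time. If a
component is not a position of color $j$, it rejects. Otherwise it deletes from
its subset the coordinates at which the entry in that position agrees with
$x$. It accepts if the subset is empty at the end.

Apart from one rejecting state, a state consists of a subset of $U$ and the
bits read so far from the current component. The width is thus at most
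$2^dM+1\le w$. The program accepts $I$ exactly when $I$ has color $j$ and
$T_{j,I}$ covers $x$. By the first two parts of Observation~\ref{obs}, it
accepts at least a $\gamma$ fraction of all tuples, and so it accepts some
$I\in\mathcal I$. (The program depends on $x$ and on the target, but
$\mathcal I$ works for all programs at once.) By the third part, $T_{j,I}$ is
in the pool and is an implicant of the target. It covers no element of $S^-$,
so it is a term of $h$.
\end{proof}

By Claim~\ref{claim:cover}, no entry of $L$ is familiar to the entries before
it. By Lemma~\ref{lem:dnf}, $L$ never reaches length $M$, so the algorithm does
not fail.

For the running time, note that $k\log s\le9n\log s/d\le9d$. Hence
$w/\gamma=2^{O(d)}$, and $\mathcal I$ is constructed in time $2^{O(d)}$.
By~\eqref{eq:pool}, the pool always has at most
$N=(48s)^k|\mathcal I|=2^{O(d)}$ terms. While $L$ is unchanged the pool is
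fixed, and each negative counterexample removes at least one term from $h$. So
the algorithm makes at most $M(N+1)$ queries, whatever the target is. Each
hypothesis is computed in time polynomial in $n$, $M$ and $N$. The total time
is $2^{O(d)}$.

If $s$ is not given, we run the algorithm with the guesses
$\min\{2^{4^i},2^n\}$ for $i=0,1,2,\dots$ until a run succeeds. Each run obeys
the time bound for its own guess, and the last guess is at most $s^4$. This
establishes our main theorem.

\begin{theorem}\label{thm:eq}
A deterministic algorithm properly EQ-learns $s$-term DNF formulas on $n$
variables in time $2^{O(\sqrt{n\log s})}$, without being given $s$.
\end{theorem}

\section{A tradeoff between running time and hypothesis size}\label{sec:lower}

We next show that Theorem~\ref{thm:eq} is optimal, and that an algorithm with
smaller hypotheses must be slower. The lower bound in~\cite{HKSS} treats
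deterministic algorithms, targets of polynomial size, and size limits
$H\ge2^{\sqrt{2n\log n}}$. The theorem below removes these restrictions. Its
proof uses the same method, namely Angluin's approximate
fingerprints~\cite{Ang90}.

\begin{theorem}\label{thm:lower}
Fix $0<\alpha\le1/2$ and let $n$ be sufficiently large. Let $A$ be a proper EQ
algorithm for $s$-term DNF, possibly randomized.
\begin{enumerate}
\item[(a)] If $n^{1/2+\alpha}\le s\le2^n$, then $A$ has expected running time
$2^{\Omega(\sqrt{n\log s})}$.
\item[(b)] If $n^{1+\alpha}\le s\le2^n$ and all hypotheses of $A$ have at most
$H$ terms, where $H\ge s$, then $A$ has expected running time
$2^{\Omega(\sqrt{n\log s}\,+\,n\log s/\log H)}$.
\end{enumerate}
The implied constants depend only on $\alpha$.
\end{theorem}

The fingerprint argument is contained in the next lemma, which is proved in
Appendix~\ref{app:finger}. The output of an algorithm counts as one of its
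hypotheses.

\begin{lemma}\label{lem:finger}
Let $H\ge2$, $z=\lceil\log H\rceil$ and $0<p<1$, and put
\[
\pi=\max\left\{s(1-p)^{n/2},\ \big(1-(1-p)^z\big)^s\right\}.
\]
Suppose that for every $s$-term target and every oracle, with probability at
least $1/2$, an algorithm outputs a correct formula after using at most $q$
hypotheses, each a DNF with at most $H$ terms. Then $q\ge1/(2\pi)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T$ be the expected running time of $A$. With probability at least $1/2$,
$A$ halts within $2T$ steps. It has then used at most $2T$ hypotheses, each
with at most $2T$ terms.

Put $\eta=\alpha/2$, and assume for now that $\log s\le\eta^2n/64$. Consider
any $H$ with $2\le H\le2^{\sqrt{n\log s}}$. Then $z\le2\log H\le\eta n/4$.
Choose $p$ so that $(1-p)^z=s^{-\eta}$. We get
\[
s(1-p)^{n/2}=s^{1-\eta n/(2z)}\le s^{-\eta n/(4z)}
\qquad\text{and}\qquad
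(1-s^{-\eta})^s\le\exp(-s^{1-\eta}).
\]
Therefore
\begin{equation}\label{eq:pi}
\log(1/\pi)\ge\min\left\{\frac{\eta\,n\log s}{8\log H},\ s^{1-\eta}\right\}.
\end{equation}

For (a), take $H=2^{\sqrt{n\log s}}$. We have
$\sqrt n\le s^{1/(1+2\alpha)}\le s^{1-\alpha}$, and $\sqrt{\log s}\le s^\eta$
for large $n$. So $s^{1-\eta}\ge\sqrt{n\log s}$, and \eqref{eq:pi} gives
$\log(1/\pi)\ge(\eta/8)\sqrt{n\log s}$. Either $2T>H$, or
Lemma~\ref{lem:finger} applies and $2T\ge1/(2\pi)$. Both cases give (a).

For (b), if $\log H>\sqrt{n\log s}$ then the bound follows from (a). Otherwise
\eqref{eq:pi} applies to the given $H$, and
$s^{1-\eta}\ge n^{(1+\alpha)(1-\alpha/2)}\ge n\ge n\log s/\log H$.
Lemma~\ref{lem:finger} then gives $\log(4T)\ge\eta n\log s/(8\log H)$. Together
with (a), this proves (b).

Finally, suppose $\log s>\eta^2n/64$. Then $A$ also learns DNF formulas with
$\lfloor2^{\eta^2n/64}\rfloor$ terms, and the case of (a) already proved gives
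$T=2^{\Omega(n)}$. This implies both (a) and (b).
\end{proof}

\section{Achieving the tradeoff between running time and hypothesis size}
\label{sec:small}

We now match part (b) of Theorem~\ref{thm:lower}. Unlike
Algorithm~\ref{alg:eq}, the algorithm of this section is randomized.

\begin{theorem}\label{thm:small}
Let $n\le s\le2^n$ and $H\ge ns$. A randomized algorithm EQ-learns $s$-term DNF
using DNF hypotheses of at most $H$ terms, in expected time
$2^{O(\sqrt{n\log s}\,+\,n\log s/\log H)}$. Its output is always correct.
\end{theorem}

We use a smaller $d$, and hence a larger $k$. The pool is then too large to
serve as a hypothesis, but $2^{O(d)}$ of its terms suffice to cover all
familiar examples. We search for these terms by doubling weights and sampling,
a technique due to Littlestone~\cite{Lit88}, Clarkson~\cite{Cla95}, and
Br\"onnimann and Goodrich~\cite{BG95}. If the search lasts too long, then most
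of the examples that caused a doubling were unfamiliar, and we append a random
one to $L$.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Suppose first that $H<(ns)^{40}$. Then $\log H\le80\log s$, so we may spend
time $2^{O(n)}$. Before each query, list all terms that cover no negative
counterexample, and greedily cover the positive counterexamples with them. Each
greedy step covers at least a $1/s$ fraction of what remains, so $ns$ terms
suffice. No counterexample can be repeated, so there are at most $2^n+1$
queries.

Now suppose $H\ge(ns)^{40}$. Round $s$ up to a power of 2 and set
\[
d=\min\left\{\lfloor(\log H)/40\rfloor,\ \lceil\sqrt{n\log s}\,\rceil\right\}.
\]
Then $\max\{\log n,\log s\}\le d\le n$. It is enough to achieve expected time
$2^{O(d+n\log s/d)}$. Let $k$ and $M$ be as in Section~\ref{sec:hulls}, and put
\[
r_0=n2^{35d},\qquad r=sr_0,\qquad J=16r(16s)^{3k},\qquad N=(48s)^kJ,\qquad
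R=\lceil8r\log N\rceil .
\]
All of these numbers, and $M$, are $2^{O(d+n\log s/d)}$.

The algorithm makes repeated {\em attempts}, and halts as soon as a query is
answered ``yes.'' An attempt starts with an empty list $L$ and runs $M$
{\em phases}. Each phase appends one positive example to $L$, as follows.
\begin{enumerate}
\item Let $\mathcal I$ consist of $J$ independent uniform tuples from
$[M]^{3k}$. Give weight 1 to each term of $\Pool(L,\mathcal I)$.
By~\eqref{eq:pool} there are at most $N$ such terms. At any moment, call an
assignment {\em light} if the terms covering it have total weight at most
$1/(12r)$ times the weight of the whole pool.
\item Repeat the following until $R$ examples, counted with multiplicity, have
been recorded in this phase. Draw $12rn$ terms independently, with
probabilities proportional to their weights, and query their disjunction. (If
the pool is empty, query 0.) Let $x$ be the counterexample.
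\begin{enumerate}
\item If $x$ is negative, delete from the pool all terms that cover $x$.
\item If $x$ is positive and light, record $x$ and double the weight of every
term that covers $x$.
\item If $x$ is positive and not light, do nothing.
\end{enumerate}
\item Append to $L$ one of the $R$ recorded examples, chosen uniformly.
\end{enumerate}
Each hypothesis has at most $12rn=12sn^22^{35d}\le2^{39d}\le H$ terms.

\begin{claim}\label{claim:phase}
Conditioned on everything that precedes it, a phase appends an example familiar
to $L$ with probability at most $3/8$.
\end{claim}

To prove the claim, we first show that with probability at least $7/8$ over
$\mathcal I$, the pool contains a set $G$ of at most $r$ implicants that
together cover all examples familiar to $L$. View $\mathcal I$ as the first $J$
members of an infinite sequence of independent uniform tuples. For each color
$j$ that has a familiar example, take the first $r_0$ tuples $I$ of color $j$
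in this sequence, and put the implicants $T_{j,I}$ in $G$.

By Observation~\ref{obs}, the expected number of tuples needed to see $r_0$ of
color $j$ is at most $r_0(16s)^{3k}=J/(16s)$. By Markov's inequality and a union
bound over the colors, $G$ is contained in the pool except with probability
$1/16$. The chosen tuples of color $j$ are independent and uniform among the
tuples of that color. So $G$ misses a given familiar example with probability
at most $(1-2^{-35d})^{r_0}\le e^{-n}$, and it misses some familiar example
with probability at most $(2/e)^n\le1/16$.

Suppose now that such a set $G$ exists and that Step 2 is completed. Suppose
that $F\ge1$ of the $R$ recorded examples are familiar to $L$. Terms of $G$ are
never deleted, and one of them is doubled at least $F/r$ times. On the other
hand, each recording multiplies the total weight by at most $1+1/(12r)$. Hence
$2^{F/r}\le Ne^{R/(12r)}$, which gives
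\[
F\le r\log N+\frac{R\log e}{12}\le\frac R8+\frac R8 .
\]
Step 3 then chooses a familiar example with probability at most $1/4$. Since
$1/8+1/4=3/8$, Claim~\ref{claim:phase} follows.

\medskip
By the claim, the expected number of familiar examples appended during an
attempt is at most $3M/8$. By Lemma~\ref{lem:dnf}, an attempt that completes
all $M$ phases has appended at least $M/2$ of them. By Markov's inequality this
has probability at most $3/4$, whatever happened in earlier attempts. So the
expected number of attempts is at most 4.

It remains to bound the length of a phase. An assignment that is not light
falsifies the random hypothesis with probability at most
$(1-1/(12r))^{12rn}\le e^{-n}$. So with probability at least
$1-(2/e)^n\ge1/2$, the hypothesis is satisfied by all such assignments, and the
oracle cannot cause case (c). Cases (a) and (b) occur at most $N$ and $R$ times
in a phase. A phase therefore makes at most $2(N+R+1)$ queries in expectation.
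The weights are integers with at most $R+1$ bits, so the expected running time
is polynomial in $n$, $M$, $N$ and $R$, as required.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:small} together determine the whole
tradeoff.

\begin{corollary}
Fix $\alpha>0$, and let $n^{1+\alpha}\le s\le2^n$ and $H\ge ns$. The optimal
expected time for EQ-learning $s$-term DNF using DNF hypotheses of at most $H$
terms is $2^{\Theta(\sqrt{n\log s}\,+\,n\log s/\log H)}$.
\end{corollary}

\section{Learning DNF with fewer than $\sqrt n$ terms}

The exponent $1/2$ in part (a) of Theorem~\ref{thm:lower} cannot be lowered.
Below it, the seed method of~\cite{HKSS} is already optimal.

\begin{proposition}
Fix $\alpha>0$. For $2\le s\le n^{1/2-\alpha}$, the optimal time for properly
EQ-learning $s$-term DNF is $n^{\Theta(s)}$.
\end{proposition}

\begin{proof}
For the lower bound, use Lemma~\ref{lem:finger} with $H=n^s$ and
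$p=4s\ln n/n$. For large $n$ we have $s(1-p)^{n/2}\le sn^{-2s}\le n^{-s}$ and
$1-(1-p)^z\le pz\le8s^2(\log n)^2/n\le n^{-\alpha}$. So $\pi\le n^{-\alpha s}$.
As before, the expected time $T$ satisfies $2T>H$ or $2T\ge1/(2\pi)$.

The upper bound is implicit in~\cite{BS90,HKSS}. The analysis
in~\cite[Section~5]{HKSS} gives a proper EQ algorithm with time $n^{O(q)}$
under the following condition: for every nonempty set $A$ of positive examples,
some term $Q$ with at most $q$ literals (a seed) covers a nonempty subset of
$A$ whose hull is an implicant. This holds with $q=s-1$. Start with the empty
term $Q$ and consider $P_1,P_2,\dots$ in turn. If $P_j$ covers all elements of
$A$ that satisfy $Q$, stop. Otherwise one of these elements falsifies a literal
of $P_j$, and we add the negation of that literal to $Q$. The process stops at
the last term of the target, if not earlier.
\end{proof}

Thus the optimal exponent is now known up to a constant factor for all $s$
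outside the window $s=n^{1/2\pm o(1)}$. Theorem~\ref{thm:eq} holds inside this
window as well, but we do not know whether it is tight there.

\appendix

\section{The learning models}\label{app:models}

In the EQ model, the learner submits a hypothesis $h$ to an oracle that knows
the target $f$. The oracle answers ``yes'' if $h$ and $f$ are the same
function. Otherwise it returns an assignment $x$ of its choice with
$h(x)\ne f(x)$, which is called a positive or negative counterexample according
to the value $f(x)$. The learner must output a formula equivalent to $f$. It is
proper if its queries and its output are all DNF formulas.

Running time includes the time to write down the hypotheses. A randomized
learner must be correct whenever it halts, and its expected time is taken in
the worst case over targets and oracles. Theorem~\ref{thm:small} holds even if
the oracle sees all past coin tosses. The oracle used in our lower bounds looks
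only at the target and the current query.

In the PAC model, the learner is given $\epsilon,\delta\in(0,1)$ and independent
labeled examples $(x,f(x))$, with $x$ drawn from an unknown and arbitrary
distribution $\mathcal D$. With probability at least $1-\delta$, it must output
a hypothesis $h$ with $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\epsilon$. It is
proper if $h$ is a DNF formula.

\section{Proof of Lemma~\ref{lem:finger}}\label{app:finger}

\begin{proof}
Let $\phi$ be a random monotone DNF with $s$ terms, in which each variable is
placed in each term independently with probability $p$. We first associate with
each DNF $h$ of at most $H$ terms an assignment $a^h$ such that
\begin{equation}\label{eq:finger}
\Pr_\phi\big[\phi(a^h)=h(a^h)\big]\le\pi .
\end{equation}
We may ignore the unsatisfiable terms of $h$.

Suppose some term of $h$ has at most $n/2$ unnegated variables. Let $a^h$ set
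exactly those variables to 1. Then $h(a^h)=1$, and $a^h$ has at least $n/2$
zeros. Each term of $\phi$ covers $a^h$ with probability at most $(1-p)^{n/2}$,
and a union bound gives~\eqref{eq:finger}.

Otherwise every term of $h$ has more than $n/2$ unnegated variables. In any
nonempty set of such terms, some variable occurs unnegated in more than half of
them. Choosing variables greedily, we obtain a set $Z$ of at most $z$ variables
that contains an unnegated variable of every term. (If $h$ has no terms, $Z$ is
empty.) Let $a^h$ be 0 exactly on $Z$. Then $h(a^h)=0$, while $\phi(a^h)=0$
with probability $(1-(1-p)^{|Z|})^s\le\pi$. So \eqref{eq:finger} holds in this
case too.

Consider the oracle that returns $a^h$ whenever $a^h$ is defined and is a
counterexample, and otherwise answers by some fixed legal rule. Fix the coin
tosses of the algorithm. Imagine the run in which every query $h$ is answered
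by $a^h$. Cut this run off after $q$ hypotheses, or just before the first
hypothesis with more than $H$ terms, whichever comes first. The hypotheses of
this run do not depend on $\phi$. By~\eqref{eq:finger}, with probability at
least $1-q\pi$ over $\phi$, each of these hypotheses $h$ differs from $\phi$ on
$a^h$. In that case the real run follows the imagined one, and it does not
produce a correct output within the stated limits.

Averaging over the coin tosses, the algorithm succeeds within those limits on a
random $\phi$ with probability at most $q\pi$. By assumption this probability
is at least $1/2$, so $q\ge1/(2\pi)$.
\end{proof}

\end{document}
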